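\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\EKL}{\mathcal{E}^{\mathrm{KL}}}
\newcommand{\ETV}{\mathcal{E}^{\mathrm{TV}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
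\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The mean-field EnKF with non-Gaussian noise]{Accuracy of the Mean-Field Ensemble Kalman Filter in the Linear Setting with Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mean-field ensemble Kalman filter (MFEnKF) is known to approximate the Bayesian filter in settings where the filtering distribution is, or becomes, nearly Gaussian. We show that near-Gaussianity is not needed. We study linear models in which the noise is a linear image of independent scalar sources, possibly far from Gaussian, and we average the error over the observations.

First, for a common initial law of the same form, we bound the error of every linear marginal by an explicit overlap. The overlap is small unless the non-Gaussian sources that shape the marginal are also resolved by the data. The bound is in total variation for smooth sources, and in relative entropy for sources with a Gaussian component, in both cases assuming square-integrable Stein kernels. Its constant depends only on the source laws.

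Secondly, consider a detectable model with $d$ state variables, $d$ smooth sources per step and $k$ observations in Gaussian noise. For most orientations of the sources, every $r$-dimensional marginal has large-time total variation error $O(\sqrt{r(k+\log d)/d})$, for all initial laws with finite second moments.

Finally, in the setting of the relative entropy bound, the error for the whole state is $O(k/\beta)$ uniformly in time and dimension, where $\beta$ is a covariance-weighted contraction rate. For noise with dependent coordinates and bounded standardized Fisher information, a factor logarithmic in $d$ appears. Both orders are attained.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A filter estimates the current state of a Markov process from the noisy observations collected so far. The optimal filter returns the conditional law of the state. In high dimension this law is usually out of reach, and the ensemble Kalman filter (EnKF) of Evensen~\cite{Evensen} is a standard substitute. With infinitely many particles it becomes the mean-field ensemble Kalman filter (MFEnKF)~\cite{CRS}, which in general still differs from the optimal filter~\cite{LeGland}. No increase in ensemble size removes this difference, so its size decides whether the ensemble can be trusted to quantify uncertainty.

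The estimates of this difference that we know of all pass through a Gaussian. Hoffmann, Park and Stuart~\cite{HPS} treat linear detectable models with Gaussian noise and a non-Gaussian initial law. They show that the MFEnKF contracts towards the Gaussian measures in a covariance-weighted metric, and deduce in continuous time that it merges with the optimal filter. They also remark that their contraction estimate survives when the noise is not Gaussian. In that case, however, non-Gaussianity is injected at every step, and there is no invariant family of Gaussians on which the two filters could meet. In this paper we compare the two filters directly in that case.

We consider a signal in $\R^d$ and observations in $\R^k$ given, for $n\ge1$, by
\begin{equation}\label{eq:model}
X_n^\dag=AX_{n-1}^\dag+\xi_n^\dag,\qquad Y_n^\dag=HX_n^\dag+\eta_n^\dag,\qquad X_0^\dag\sim\nu .
\end{equation}
The sequences $(\xi_n^\dag)$ and $(\eta_n^\dag)$ are i.i.d., centered, and independent of each other and of $X_0^\dag$. Their covariances are $\Sigma\succ0$ and $\Gamma\succ0$. They need not be Gaussian. The MFEnKF uses an independent copy $(\xi_n,\eta_n)_{n\ge1}$ of the noise:
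\begin{equation}\label{eq:enkf}
\widehat X_n=AX_{n-1}+\xi_n,\qquad X_n=\widehat X_n+K_n\bigl(Y_n^\dag-H\widehat X_n-\eta_n\bigr),\qquad X_0\sim\mu .
\end{equation}
Here $K_n$ is the Kalman gain computed from the covariance of $\widehat X_n$ given the past observations. We make three contributions, under assumptions stated in Section~\ref{ssec:setting}.

\begin{itemize}
\item[\textbf{(C1)}] Suppose that the noise and a common initial law are generated by independent, sufficiently regular scalar sources. We bound the error of each linear marginal of the MFEnKF in terms of an \emph{overlap} computed from covariances alone (Theorem~\ref{thm:marginal}). The constant does not depend on the time, the dimensions or the matrices of the model. The proof rests on a quantitative independence theorem for uncorrelated linear forms (Theorem~\ref{thm:forms}).
\item[\textbf{(C2)}] For detectable models with such signal noise and Gaussian observation noise, we bound the large-time error for all initial laws with finite second moments (Theorem~\ref{thm:largetime}). If the model is translation invariant, or the sources are generically oriented, the error of every marginal of fixed dimension tends to zero with $k/d$ (Corollary~\ref{cor:highdim}).
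\item[\textbf{(C3)}] We determine, up to constants, the worst-case relative entropy error for the whole state in terms of $k$, $d$ and a contraction rate $\beta$. It is independent of $d$ for independent sources with a Gaussian component. It is logarithmic in $d$ for dependent noise with bounded standardized Fisher information (Theorems~\ref{thm:full} and~\ref{thm:dependent}, Proposition~\ref{prop:sharp}).
\end{itemize}

None of these results assumes that the noise is close to Gaussian. Contribution \textbf{(C2)} includes marginals for which the error of the MFEnKF tends to zero while that of every Gaussian approximation stays bounded below (Remark~\ref{rmk:nongauss}).

Sections~\ref{ssec:notation} and~\ref{ssec:setting} fix the notation and the setting. Section~\ref{ssec:summary} summarizes the results, and Section~\ref{ssec:lit} discusses earlier work. Section~\ref{sec:forms} proves the independence theorem, and Section~\ref{sec:filter} applies it to filtering. Appendix~\ref{app:initial} treats the change of initial law.

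\subsection{Notation}\label{ssec:notation}
For $T\succ0$ we write $|v|_T^2=v^TT^{-1}v$. The probability measures with finite second moment form $\mathcal P_2(\R^d)$, and $L_\#\pi$ is the image of $\pi$ under a matrix $L$. We write $\kl$ for relative entropy, $h$ for differential entropy, and $\dtv(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$. The mutual information $\MI(a;b)$ is the relative entropy of $\law(a,b)$ with respect to $\law(a)\otimes\law(b)$. It is also the minimum of $\kl(\law(a,b)\|\pi)$ over all product measures $\pi$. The letter $c$ denotes a positive finite constant that may change from line to line.

A \emph{Stein kernel} of a centered real random variable $V$ is a function $\tau$ such that
\[
\E[V\varphi(V)]=\E[\tau(V)\varphi'(V)]
\]
for all $C^1$ functions $\varphi$ with bounded derivative. Then $\E\tau(V)=\Var V$, and $\tau$ is constant if $V$ is Gaussian. If $V$ has a density $f$ that is positive on an interval and zero elsewhere, then $\tau(x)f(x)=\int_x^\infty yf(y)\,dy$. The \emph{score} of a random vector $Z$ with density $f$ is $\rho=-\nabla\log f(Z)$, understood weakly through $\E[\rho\,\varphi(Z)]=\E\nabla\varphi(Z)$. The Fisher information matrix is $\cI(Z)=\E\rho\rho^T$.

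\subsection{Setting}\label{ssec:setting}

\subsubsection{Filtering Distributions}
Let $\mu,\nu\in\mathcal P_2(\R^d)$. We denote by $\bar\pi_n^\nu$ and $\pi_n^\mu$ the conditional laws of $X_n^\dag$ and $X_n$ given $Y_{1:n}^\dag=(Y_1^\dag,\dots,Y_n^\dag)$. A marginal is specified by a matrix $L\in\R^{r\times d}$ of rank $r$. Its errors are
\begin{equation}\label{eq:errors}
\EKL_n(L;\mu,\nu)=\E\,\kl\bigl(L_\#\bar\pi_n^\nu\,\|\,L_\#\pi_n^\mu\bigr),\qquad
\ETV_n(L;\mu,\nu)=\E\,\dtv\bigl(L_\#\bar\pi_n^\nu,L_\#\pi_n^\mu\bigr),
\end{equation}
where the observations are generated by~\eqref{eq:model}. When $\mu=\nu$ we omit the initial laws.

\subsubsection{Riccati Recursion and Contraction}
Whatever the noise laws are, the covariances and the mean $m_n$ of the MFEnKF follow the Kalman recursion~\cite[Section~3.1]{HPS}:
\begin{gather*}
\widehat C_n=AC_{n-1}A^T+\Sigma,\quad S_n=H\widehat C_nH^T+\Gamma,\quad K_n=\widehat C_nH^TS_n^{-1},\quad C_n=(I-K_nH)\widehat C_n,\\
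m_n=Am_{n-1}+K_n\iota_n,\qquad \iota_n=Y_n^\dag-HAm_{n-1}.
\end{gather*}
Here $m_0$ and $C_0$ are the mean and covariance of $\mu$. Set $\Phi_n=(I-K_nH)A$ and $\Phi_{n,j}=\Phi_n\cdots\Phi_{j+1}$. We call $\beta\in(0,1]$ a \emph{contraction rate} if
\begin{equation}\label{eq:beta}
\Phi_nC_{n-1}\Phi_n^T\preceq(1-\beta)C_n\qquad\text{for all }n\ge1 .
\end{equation}
This is the covariance-weighted contraction of~\cite[Section~3.2]{HPS}, written at analysis times. A rate exists whenever $(H,A)$ is detectable, meaning that $A-KH$ has spectral radius below one for some $K$ (Lemma~\ref{lem:beta}).

\subsubsection{The Noise}
Except in Theorem~\ref{thm:dependent} and the example matching it, we assume the following structure.
\begin{itemize}
\item[(A1)] We have $\xi_n^\dag=B\zeta_n$ and $\eta_n^\dag=B'\zeta_n'$, where $(\zeta_n)$ and $(\zeta_n')$ are i.i.d.\ sequences. All their coordinates are independent, with mean zero and variance one.
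\end{itemize}
We call these coordinates \emph{sources}. The matrices $B$ and $B'$ may have any number of columns. An initial law is \emph{admissible} if it is the law of $m_0+B_0\zeta_0$ for a further vector $\zeta_0$ of such variables, which are then counted among the sources. Gaussians and Dirac masses are admissible. We impose one of two regularity conditions.
\begin{itemize}
\item[(A2g)] \emph{Gaussian component.} There are $\theta\in(0,1)$ and $s\ge0$ such that each source has the law of $V+\sqrt\theta\,G$. Here $G\sim N(0,1)$ is independent of $V$, and $V$ has a Stein kernel with $\Var\tau(V)\le s^2$.
\item[(A2s)] \emph{Smoothness.} There is $M\ge2$ such that each source has a positive $C^2$ density $f$ and, with $\tau$ its Stein kernel and $g=(\tau-1)f$, the functions $f'/f$, $f''/f$, $g/f$, $g'/f$, $g''/f$ have norm at most $M$ in $L^2(f)$.
\end{itemize}
In (A2g), $V$ may for instance be uniform or a centered exponential. Since $g'=-xf-f'$, condition (A2s) holds as soon as $\tau$, $f'/f$, $xf'/f$ and $f''/f$ lie in $L^2(f)$. It covers the logistic law and Student laws with more than four degrees of freedom. Gaussian sources satisfy both conditions.

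\subsection{Summary of Main Results}\label{ssec:summary}

\subsubsection{Contribution \textbf{(C1)}}
Let $\mu=\nu$ be admissible. List the sources up to time $n$ as $(U_i)$, and let $\cN$ index the non-Gaussian ones. With $e_n^\dag=X_n^\dag-m_n$, define
\begin{equation}\label{eq:overlap}
p_i=\bigl|\Cov(Le_n^\dag,U_i)\bigr|^2_{LC_nL^T},\qquad
q_i=\bigl|\Cov(Y_{1:n}^\dag,U_i)\bigr|^2_{\Cov(Y_{1:n}^\dag)},\qquad
\Omega_n(L)=\sum_{i\in\cN}p_iq_i .
\end{equation}
The number $p_i$ is the share of source $i$ in the remaining uncertainty of the marginal, and $\sum_ip_i=r$. The number $q_i$ is the fraction of the variance of source $i$ explained by linear regression on all the data. Theorem~\ref{thm:marginal} states that
\[
\EKL_n(L)\le\frac{4s^2}{\theta^2}\,\Omega_n(L)\ \text{ under (A2g)},\qquad
\ETV_n(L)\le6M^3\sqrt{\Omega_n(L)}\ \text{ under (A2s)}.
\]
A Gaussian approximation of the marginal and the data would require both $p_i$ and $q_i$ to be small for $i\in\cN$. Here only their product enters. A source may dominate the marginal, and make it strongly non-Gaussian, as long as the data do not resolve that source.

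\subsubsection{Contribution \textbf{(C2)}}
Since $\Omega_n(L)\le r\max_{i\in\cN}q_i$, one number controls all marginals at once. In the steady state of a detectable model, the $q_i$ of the signal sources entering at one time step sum to at most $k$. When $d$ sources share this total evenly, each has $q_i\le k/d$. Corollary~\ref{cor:highdim} shows that they do so in translation-invariant models, and nearly so for most orientations of the sources. In the second case, under (A2s) and with Gaussian observation noise,
\[
\limsup_{n\to\infty}\ETV_n(L;\mu,\nu)\le6M^3\sqrt{\frac{r(2k+8\log d)}{d}}
\]
for all $L$ and all $\mu,\nu\in\mathcal P_2(\R^d)$. The right side involves neither the size of the observation noise nor any stability margin.

\subsubsection{Contribution \textbf{(C3)}}
For the whole state the error need not vanish, but it is governed by $k/\beta$, the number of observations within the memory of the filter. For a common admissible initial law, Theorem~\ref{thm:full} gives $\EKL_n(I)\le4s^2\theta^{-2}k/\beta$ under (A1) and (A2g). Theorem~\ref{thm:dependent} drops these two assumptions. If the noise and the initial law have standardized Fisher information at most $J$, then
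\[
\EKL_n(I)\le(J-1)\frac k\beta\Bigl(\frac32+\log\Bigl(1+\frac{\beta d}k\Bigr)\Bigr).
\]
Proposition~\ref{prop:sharp} shows that both bounds have the right order in $k$, $\beta$ and $d$.

\subsection{Literature}\label{ssec:lit}

Le Gland, Monbet and Tran~\cite{LeGland} identified the large-ensemble limit of the EnKF and showed that it is not Bayesian in general. Its distance from the optimal filter was bounded over finite time horizons in the near-Gaussian and near-linear settings in~\cite{CHSV,CMSV}. The large-time result of~\cite{HPS} is the starting point of this paper. It uses the stability of the optimal filter for linear models with Gaussian noise, studied by Ocone and Pardoux~\cite{OP} and by Nguyen and Park~\cite{NP}. Error bounds for Gaussian filters are given in~\cite{KS} and, uniformly in time for nearly affine models, in~\cite{DG}. The sampling error of a finite ensemble is a separate question, treated recently in~\cite{CSW,DNR,JBHM}.

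For non-Gaussian noise, the mean square error of the Kalman filter can be compared with the optimal one through the posterior Cram\'er--Rao bound~\cite{TMN}. Scaling regimes in which a corrected Kalman filter is nearly optimal are studied in~\cite{Goggin,BG}. Our concern is instead the non-Gaussian shape of the conditional law. Lei, Bickel and Snyder~\cite{LBS} compared ensemble updates under small departures from Gaussianity. Ernst, Sprungk and Starkloff~\cite{ESS} observed that the mean-field update returns the linear estimate plus a copy of its unconditional error. Lemma~\ref{lem:identity} is the filtering form of their observation.

By the Darmois--Skitovich theorem~\cite{KLR}, two uncorrelated linear forms in independent variables are independent exactly when they share no non-Gaussian variable. Theorem~\ref{thm:forms} makes the sufficiency quantitative, uniformly in the number of variables and of forms. Low-dimensional projections of high-dimensional vectors are typically nearly Gaussian, with nearly linear regressions~\cite{DF,HL}. In our theorem neither family of forms needs to be low-dimensional or nearly Gaussian. Asymptotic independence on Wiener space is studied in~\cite{NR}, and by Stein's method in~\cite{Pimentel,Tudor}.

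Several of our tools are borrowed. The representation of a score through a Stein kernel and a Gaussian summand is due to Nourdin, Peccati and Swan~\cite{NPS}; see also~\cite{LNP}. Moving a derivative from one summand to the others is a device from the Fisher information central limit theorem~\cite{JB}. The behavior of Fisher information under linear maps is in~\cite{Zamir}, and the continuity of entropy used in Appendix~\ref{app:initial} follows an idea of Polyanskiy and Wu~\cite{PW}.

\section{Near-Independence of Uncorrelated Linear Forms}\label{sec:forms}

This section does not involve filtering. Let $U=(U_1,\dots,U_N)$ have independent coordinates with mean zero and variance one, and let $\cN$ index the non-Gaussian ones. Let $P\in\R^{r\times N}$ and $Q\in\R^{\ell\times N}$ have columns $P_i$ and $Q_i$, and suppose that
\begin{equation}\label{eq:PQ}
PP^T=I,\qquad QQ^T=I,\qquad PQ^T=0 .
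\end{equation}
Set $p_i=|P_i|^2$, $q_i=|Q_i|^2$ and $\Omega=\sum_{i\in\cN}p_iq_i$.

\begin{theorem}\label{thm:forms}
Assume~\eqref{eq:PQ}.
\begin{itemize}
\item[(i)] If the $U_i$ satisfy {\rm(A2g)}, then $\MI(PU;QU)\le4s^2\theta^{-2}\,\Omega$.
\item[(ii)] If the $U_i$ satisfy {\rm(A2s)}, then $\dtv\bigl(\law(PU,QU),\law(PU)\otimes\law(QU)\bigr)\le6M^3\sqrt\Omega$.
\end{itemize}
\end{theorem}

Both proofs start from the partition
\[
\cA=\{i:p_i\le q_i\},\qquad \cB=\{i:p_i>q_i\}.
\]
Each source is kept in the form where it has more weight, and its contribution to the other form is made Gaussian. The linear effects of these changes cancel because $PQ^T=0$. What remains is controlled by
\begin{equation}\label{eq:minmax}
(p_i+q_i)\min(p_i,q_i)\le2p_iq_i .
\end{equation}

\subsection{Relative Entropy}

\begin{proof}[Proof of Theorem~\ref{thm:forms}(i)]
Write $U_i=V_i+\sqrt\theta\,G_i$. Let $\tau_i$ be the Stein kernel of $V_i$ evaluated at $V_i$, and put $\bar\tau_i=\tau_i-(1-\theta)$. The $\bar\tau_i$ are independent and centered, $\E\bar\tau_i^2\le s^2$, and $\bar\tau_i=0$ for $i\notin\cN$.

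\emph{Step 1: splitting.} By~\eqref{eq:PQ}, $(PG,QG)$ is a standard Gaussian vector. Hence $(PU,QU)$ has the law of $(a,b)=(a_1+a_2,b_1+b_2)$, where
\begin{align*}
a_1&=\sum_{i\in\cA}P_iV_i+Z_1, & b_1&=\sum_{i\in\cA}Q_iV_i+Z_1',\\
a_2&=\sum_{i\in\cB}P_iV_i+Z_2, & b_2&=\sum_{i\in\cB}Q_iV_i+Z_2'.
\end{align*}
The vectors $Z_1,Z_1',Z_2,Z_2'$ are centered Gaussians with covariance $\frac\theta2I$, independent of each other and of $V$. The pairs $(a_1,b_1)$ and $(a_2,b_2)$ are independent. Put
\[
T_1=\Cov(a_1),\qquad T_2=\Cov(b_2),\qquad R=\Cov(a_1,b_1)=-\Cov(a_2,b_2),
\]
where the last equality uses $PQ^T=0$. Note that $T_1,T_2\succeq\frac\theta2I$.

\emph{Step 2: comparison with a product measure.} Define the regression residuals
\[
u=b_1-R^TT_1^{-1}a_1,\qquad v=a_2+RT_2^{-1}b_2 .
\]
Then $\Cov(a_1,u)=0$, $\Cov(b_2,v)=0$, and
\begin{equation}\label{eq:recompose}
a=v+\bigl(a_1-RT_2^{-1}b_2\bigr),\qquad b=u+\bigl(b_2+R^TT_1^{-1}a_1\bigr).
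\end{equation}
Suppose that $(a_1,u,b_2,v)$ is given instead the law $N(0,T_1)\otimes\law(u)\otimes N(0,T_2)\otimes\law(v)$. The two brackets in~\eqref{eq:recompose} are then jointly Gaussian with cross-covariance $R-R=0$. They are therefore independent, and~\eqref{eq:recompose} maps this law to a product measure. The variational property of $\MI$, the data processing inequality, and the independence of $(a_1,u)$ and $(b_2,v)$ give
\begin{equation}\label{eq:twoterms}
\MI(a;b)\le\kl\bigl(\law(a_1,u)\,\|\,N(0,T_1)\otimes\law(u)\bigr)+\kl\bigl(\law(b_2,v)\,\|\,N(0,T_2)\otimes\law(v)\bigr).
\end{equation}

\emph{Step 3: the score.} The pair $(a_1,u)$ is an invertible linear image of $(a_1,b_1)$, so it has a smooth positive density. Let $\rho$ be the component of its score along $a_1$. Take a smooth compactly supported function $\varphi(x,y)$, and regard $\psi=\varphi(a_1,u)$ as a function of $(V,Z_1,Z_1')$. The Stein identities give
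\[
\E[a_1\psi]=\sum_{i\in\cA}P_i\,\E[\tau_i\,\partial_{V_i}\psi]+\tfrac\theta2\,\E\nabla_{Z_1}\psi .
\]
If each $\tau_i$ is replaced by its mean, the chain rule turns the right side into
\[
\Cov(a_1)\,\E\nabla_x\varphi+\Cov(a_1,u)\,\E\nabla_y\varphi=T_1\E[\rho\,\psi].
\]
Therefore $\E[(a_1-T_1\rho)\psi]=\sum_{i\in\cA}P_i\,\E[\bar\tau_i\,\partial_{V_i}\psi]$. Since $\psi$ is a function of $(a_1,b_1)$, we have $\partial_{V_i}\psi=P_i\cdot\nabla_{Z_1}\psi+Q_i\cdot\nabla_{Z_1'}\psi$. Gaussian integration by parts, at fixed $V$, now yields
\[
a_1-T_1\rho=\E[\Xi\mid a_1,u],\qquad \Xi=\frac2\theta\sum_{i\in\cA}\bar\tau_i\,(P_i\cdot Z_1+Q_i\cdot Z_1')\,P_i .
\]
The summands of $\Xi$ are orthogonal in $L^2$, because the $\bar\tau_i$ are centered and independent of each other and of $(Z_1,Z_1')$. By~\eqref{eq:minmax},
\[
\E|\Xi|^2=\frac2\theta\sum_{i\in\cA}\E\bar\tau_i^2\,(p_i+q_i)p_i\le\frac{4s^2}\theta\sum_{i\in\cA\cap\cN}p_iq_i .
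\]

\emph{Step 4: conclusion.} Apply the logarithmic Sobolev inequality for $N(0,T_1)$ to the conditional law of $a_1$ given $u$. It shows that the first term in~\eqref{eq:twoterms} is at most
\[
\frac12\E|a_1-T_1\rho|_{T_1}^2\le\frac1\theta\E|\Xi|^2\le\frac{4s^2}{\theta^2}\sum_{i\in\cA\cap\cN}p_iq_i .
\]
Exchanging $P$ with $Q$ and $\cA$ with $\cB$ bounds the second term by the same sum over $\cB\cap\cN$.
\end{proof}

\subsection{Total Variation}

Without a Gaussian summand, we integrate by parts in the sources themselves.

\begin{proof}[Proof of Theorem~\ref{thm:forms}(ii)]
\emph{Step 1: interpolation.} For $i\in\cA$ set $v_i=(P_i,0)$ and $\bar v_i=(0,Q_i)$ in $\R^{r+\ell}$. For $i\in\cB$ exchange the two definitions. By~\eqref{eq:PQ},
\begin{equation}\label{eq:cancel}
\sum_i(v_iv_i^T+\bar v_i\bar v_i^T)=I,\qquad\sum_i(v_i\bar v_i^T+\bar v_iv_i^T)=0 .
\end{equation}
Let $G\sim N(0,I_N)$ be independent of $U$. For $t\in[0,\pi/2]$ put $w_i=\bar v_i+v_i\cos t$ and
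\[
Z_t=\sum_i\bigl(w_iU_i+v_iG_i\sin t\bigr)=:W_t(U,G).
\]
By~\eqref{eq:cancel}, the matrix $W_t$ satisfies $W_tW_t^T=I$. We have $Z_0=(PU,QU)$. The two components of $Z_{\pi/2}$ involve disjoint sets of variables, so they are independent.

Let $\varphi$ be smooth and compactly supported with $|\varphi|\le1$. Let $\tau_i$ be the Stein kernel of $U_i$ evaluated at $U_i$. With all derivatives of $\varphi$ evaluated at $Z_t$,
\begin{align}
\frac d{dt}\E\varphi(Z_t)&=\sum_i\E\bigl[(G_i\cos t-U_i\sin t)\,v_i\cdot\nabla\varphi\bigr]\notag\\
&=-\sin t\sum_i\E\bigl[\tau_i\,D^2\varphi(w_i,v_i)-\cos t\,D^2\varphi(v_i,v_i)\bigr]\notag\\
&=-\sin t\sum_{i\in\cN}\E\bigl[(\tau_i-1)\,D^2\varphi(w_i,v_i)\bigr].\label{eq:derivative}
\end{align}
The last step uses $\sum_iD^2\varphi(\bar v_i,v_i)=0$, which follows from~\eqref{eq:cancel}.

\emph{Step 2: integration by parts.} Put $\psi=\varphi\circ W_t$, and let $F$ be the product density of $(U,G)$ on $\R^{2N}$. Since $W_tW_t^T=I$, we have $D^2\varphi(w_i,v_i)=D^2\psi(W_t^Tw_i,W_t^Tv_i)$. By (A2s), the function $(\tau_i-1)F$ lies in $W^{2,1}(\R^{2N})$. The function $\psi$ and its derivatives are bounded. Two integrations by parts therefore turn the sum in~\eqref{eq:derivative} into $\E[\psi\,\Xi_t]$, where
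\[
\Xi_t=\sum_{i\in\cN}\sum_{j,l=1}^{2N}(W_t^Tw_i)_j\,(W_t^Tv_i)_l\,T_{ijl},\qquad
T_{ijl}=\frac{\partial_j\partial_l[(\tau_i-1)F]}F .
\]
Each $T_{ijl}$ is a product of functions of one variable, with one factor for each element of the set $\{i,j,l\}$. Every factor is one of the five functions in (A2s). All five have mean zero: for $g/f$ because $\E\tau_i=1$, and for the others because an integrable derivative of an integrable function has integral zero.

It follows that $\E T_{ijl}^2\le M^6$, and that two such products are orthogonal unless their index sets coincide. At most six ordered triples have the same index set. Using~\eqref{eq:minmax},
\[
\E\,\Xi_t^2\le6M^6\sum_{i\in\cN}|W_t^Tw_i|^2\,|W_t^Tv_i|^2=6M^6\sum_{i\in\cN}|w_i|^2|v_i|^2\le12M^6\,\Omega .
\]

\emph{Step 3: conclusion.} Integrating~\eqref{eq:derivative} and taking the supremum over $\varphi$ gives
\[
\dtv(\law Z_0,\law Z_{\pi/2})\le\sqrt3\,M^3\sqrt\Omega .
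\]
The same bound holds for each of the two marginals. Since $\law Z_{\pi/2}$ is a product measure, the triangle inequality proves the claim with constant $3\sqrt3<6$.
\end{proof}

\subsection{A Lower Bound}

Let $(a',b')$ have the law $\law(a)\otimes\law(b)$, and let $F$ be square integrable under both laws. The Cauchy--Schwarz inequality and the bound $\int(\sqrt{f_1}-\sqrt{f_2})^2\le\kl(f_1\|f_2)$ give
\begin{equation}\label{eq:testfn}
\bigl(\E F(a,b)-\E F(a',b')\bigr)^2\le2\bigl(\E F(a,b)^2+\E F(a',b')^2\bigr)\,\MI(a;b).
\end{equation}
When the fourth cumulants have a common sign, this yields a partial converse to Theorem~\ref{thm:forms}.

\begin{proposition}\label{prop:lower}
Assume~\eqref{eq:PQ}. Suppose that $\E U_j^8\le m_8$ and $\kappa_j:=\E U_j^4-3\ge0$ for all $j$. Then
\[
\MI(PU;QU)\ge c\,m_8^{-1}\max_i(\kappa_ip_iq_i)^2,
\]
where $c$ is an absolute constant.
\end{proposition}

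\begin{proof}
Fix $i$ with $p_iq_i>0$. Let $x=P_i/|P_i|$ and $y=Q_i/|Q_i|$, and set $a=x\cdot PU$ and $b=y\cdot QU$. These variables are uncorrelated and have variance one, so
\[
\E a^2b^2-1=\sum_j\kappa_j(x\cdot P_j)^2(y\cdot Q_j)^2\ge\kappa_ip_iq_i .
\]
The Marcinkiewicz--Zygmund inequality bounds $\E a^8$ and $\E b^8$ by an absolute multiple of $m_8$. Now apply~\eqref{eq:testfn} with $F=a^2b^2$, and then the data processing inequality.
\end{proof}

\section{Accuracy in the Linear Setting with Non-Gaussian Noise}\label{sec:filter}

Section~\ref{ssec:prelim} expresses the error of the MFEnKF as a measure of dependence. Sections~\ref{ssec:marginals} and~\ref{ssec:large} treat marginals, Section~\ref{ssec:full} treats the whole state, and Section~\ref{ssec:sharp} gives matching examples.

\subsection{Preliminaries}\label{ssec:prelim}

Subtracting the recursion for $m_n$ from~\eqref{eq:enkf}, we see that $e_n=X_n-m_n$ satisfies
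\begin{equation}\label{eq:errrec}
e_n=\Phi_ne_{n-1}+(I-K_nH)\xi_n-K_n\eta_n .
\end{equation}
The true error $e_n^\dag=X_n^\dag-m_n$ satisfies the same recursion, driven by $\xi_n^\dag$ and $\eta_n^\dag$.

\begin{lemma}\label{lem:identity}
Let $\mu=\nu\in\mathcal P_2(\R^d)$ and $n\ge1$. Then $e_n^\dag,\iota_1,\dots,\iota_n$ are centered and pairwise uncorrelated, with nonsingular covariances $C_n,S_1,\dots,S_n$. Moreover,
\[
\EKL_n(L)=\MI(Le_n^\dag;Y_{1:n}^\dag),\qquad
\ETV_n(L)=\dtv\bigl(\law(Le_n^\dag,Y_{1:n}^\dag),\law(Le_n^\dag)\otimes\law(Y_{1:n}^\dag)\bigr).
\]
\end{lemma}

\begin{proof}
The first statement involves only first and second moments, so it follows from the classical Gaussian case. By~\eqref{eq:errrec}, $e_n$ is independent of the observations and has the law of $e_n^\dag$. Thus $\pi_n^\mu$ is the translate of $\law(e_n^\dag)$ by $m_n$, while $\bar\pi_n^\mu$ is the translate of $\law(e_n^\dag\mid Y_{1:n}^\dag)$ by $m_n$. Both divergences are invariant under a common translation. Averaging over the observations gives the identities.
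\end{proof}

We also use a classical fact~\cite[Theorem~17.5.3]{LR}. If $(H,A)$ is detectable and $\Sigma,\Gamma\succ0$, then $\widehat C_n$ converges to a limit $\widehat C_\infty\succ0$ that does not depend on $C_0$. Writing $K_\infty$ and $S_\infty$ for the corresponding limits, the matrix $\Psi=A(I-K_\infty H)$ has spectral radius below one.

\begin{lemma}\label{lem:beta}
If $\Sigma\succeq\beta\widehat C_n$ for all $n$, then~\eqref{eq:beta} holds. If $(H,A)$ is detectable, such a $\beta>0$ exists for every $C_0$, and the sequences $(C_n)_{n\ge1}$ and $(C_n^{-1})_{n\ge1}$ are bounded.
\end{lemma}

\begin{proof}
We have $C_n=(I-K_nH)\widehat C_n(I-K_nH)^T+K_n\Gamma K_n^T$. Since $\beta\le1$, it follows that
\[
C_n-\Phi_nC_{n-1}\Phi_n^T=(I-K_nH)\Sigma(I-K_nH)^T+K_n\Gamma K_n^T\succeq\beta C_n .
\]
Under detectability $\widehat C_n$ is bounded, which gives $\beta$. Finally, $(\Sigma^{-1}+H^T\Gamma^{-1}H)^{-1}\preceq C_n\preceq\widehat C_n$.
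\end{proof}

\subsection{Accuracy of Marginals}\label{ssec:marginals}

\begin{theorem}\label{thm:marginal}
Assume {\rm(A1)}, and let $\mu=\nu$ be admissible. Let $n\ge1$, and let $L\in\R^{r\times d}$ have rank $r$. Then
\[
\EKL_n(L)\le\frac{4s^2}{\theta^2}\,\Omega_n(L)\ \text{ under {\rm(A2g)}},\qquad
\ETV_n(L)\le6M^3\sqrt{\Omega_n(L)}\ \text{ under {\rm(A2s)}}.
\]
In addition, $\Omega_n(L)\le r\max_{i\in\cN}q_i$.
\end{theorem}

\begin{proof}
Let $U$ be the vector of all sources up to time $n$. By linearity there are matrices $P$ and $Q$ such that
\[
PU=(LC_nL^T)^{-1/2}Le_n^\dag,\qquad QU=\Cov(Y_{1:n}^\dag)^{-1/2}(Y_{1:n}^\dag-\E Y_{1:n}^\dag).
\]
The innovations $(\iota_1,\dots,\iota_n)$ are an invertible affine function of $Y_{1:n}^\dag$, so Lemma~\ref{lem:identity} gives~\eqref{eq:PQ}. The squared column norms of $P$ and $Q$ are the numbers in~\eqref{eq:overlap}. The two bounds follow from Lemma~\ref{lem:identity} and Theorem~\ref{thm:forms}. The last claim follows from $\sum_ip_i=\tr PP^T=r$.
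\end{proof}

No stability or detectability was used. Proposition~\ref{prop:lower} applies to the same $P$ and $Q$. Under its hypotheses, a single source with $\kappa_i$, $p_i$ and $q_i$ all of order one forces $\EKL_n(L)$ to stay away from zero.

\subsection{Large-time Accuracy}\label{ssec:large}

Under detectability, the initial laws contribute only an exponentially small term.

\begin{proposition}\label{prop:initial}
Assume {\rm(A1)}, and let $(H,A)$ be detectable. Fix $\mu,\nu\in\mathcal P_2(\R^d)$ and $L$. There are $c<\infty$ and $\lambda<1$, depending on these and on the model, such that for all $n\ge1$
\begin{align*}
\EKL_n(L;\mu,\nu)&\le\EKL_n(L;\delta_0,\delta_0)+c\lambda^n\quad\text{under {\rm(A2g)}},\\
\ETV_n(L;\mu,\nu)&\le\ETV_n(L;\delta_0,\delta_0)+c\lambda^n\quad\text{under {\rm(A2s)}}.
\end{align*}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:initial}.
\end{proof}

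For a detectable model, define
\[
\Lambda=\sum_{j\ge0}(\Psi^T)^jH^TS_\infty^{-1}H\Psi^j,\qquad q_*=\max_b\,b^T\Lambda b .
\]
The maximum runs over the columns $b$ of $B$ that multiply a non-Gaussian source, and is zero if there are none. The matrix $\Lambda$ is the steady-state matrix of the disturbance smoother~\cite{Koopman}.

\begin{theorem}\label{thm:largetime}
Assume {\rm(A1)} with Gaussian $\zeta_n'$, and let $(H,A)$ be detectable. For all $\mu,\nu\in\mathcal P_2(\R^d)$ and every $L\in\R^{r\times d}$ of rank $r$,
\begin{align*}
\limsup_{n\to\infty}\EKL_n(L;\mu,\nu)&\le4s^2\theta^{-2}\,rq_*\quad\text{under {\rm(A2g)}},\\
\limsup_{n\to\infty}\ETV_n(L;\mu,\nu)&\le6M^3\sqrt{rq_*}\quad\text{under {\rm(A2s)}}.
\end{align*}
Moreover, $\Sigma^{1/2}\Lambda\Sigma^{1/2}\preceq I$ and $\tr(\Sigma\Lambda)\le k$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:initial} and Theorem~\ref{thm:marginal}, the two bounds follow once we show that $\limsup_n\Omega_n(L)\le rq_*$ for $\mu=\nu=\delta_0$. Let $\beta$ be a contraction rate, and fix $m\ge1$. The sources that enter up to time $n-m$ have $q_i\le1$, and the sum of their $p_i$ equals
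\[
\tr\bigl((LC_nL^T)^{-1}L\Phi_{n,n-m}C_{n-m}\Phi_{n,n-m}^TL^T\bigr)\le r(1-\beta)^m .
\]
Now consider a signal source that enters at time $j>n-m$ through the column $b$. Put $\Psi_t=A(I-K_tH)$. The covariance of $\iota_t$ with this source is zero for $t<j$, and equals $H\Psi_{t-1}\cdots\Psi_jb$ for $t\ge j$. Since the innovations are uncorrelated,
\begin{equation}\label{eq:qformula}
q_i=\sum_{t=j}^n|H\Psi_{t-1}\cdots\Psi_jb|_{S_t}^2 .
\end{equation}
As $n\to\infty$ with $n-j$ fixed, this converges to a partial sum of the series for $b^T\Lambda b$. Hence $\limsup_n\Omega_n(L)\le rq_*+r(1-\beta)^m$, and we let $m\to\infty$.

Next take $b=\Sigma^{1/2}v$ with $|v|=1$. Then~\eqref{eq:qformula} is the fraction of the variance of $v^T\Sigma^{-1/2}\xi_j^\dag$ explained by the data, which is at most one. In the limit this gives $\Sigma^{1/2}\Lambda\Sigma^{1/2}\preceq I$. Finally, the stationary Riccati equation reads $\widehat C_\infty=\Psi\widehat C_\infty\Psi^T+\Sigma+AK_\infty\Gamma K_\infty^TA^T$. It implies $\sum_j\Psi^j\Sigma(\Psi^T)^j\preceq\widehat C_\infty$, and therefore $\tr(\Sigma\Lambda)\le\tr(S_\infty^{-1}H\widehat C_\infty H^T)\le k$.
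\end{proof}

\begin{corollary}\label{cor:highdim}
In the setting of Theorem~\ref{thm:largetime}, let $B$ be a $d\times d$ matrix.
\begin{itemize}
\item[(i)] If $A$, $B$ and $H^T\Gamma^{-1}H$ commute with a transitive group of coordinate permutations, then $q_*\le k/d$.
\item[(ii)] Fix any $A,H,\Sigma,\Gamma$ with $(H,A)$ detectable, and let $B=\Sigma^{1/2}O$ with $O$ orthogonal. Then $q_*\le(2k+8\log d)/d$ for all $O$ outside a set of Haar measure at most $1/d$.
\end{itemize}
In each case the bounds of Theorem~\ref{thm:largetime} hold with this value, simultaneously for all $L$, $\mu$ and $\nu$.
\end{corollary}

\begin{proof}
(i) Put $T=H^T\Gamma^{-1}H$. Then $I-K_nH=(I+\widehat C_nT)^{-1}$ and $H^TS_n^{-1}H=T(I+\widehat C_nT)^{-1}$. Starting from $C_0=0$, we see that $\widehat C_\infty$, $\Psi$ and $\Lambda$ commute with the group. Thus $B^T\Lambda B$ has constant diagonal, and its trace is $\tr(\Sigma\Lambda)\le k$.

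(ii) Put $\Lambda'=\Sigma^{1/2}\Lambda\Sigma^{1/2}$. A column $o$ of a Haar matrix has the law of $G/|G|$ with $G\sim N(0,I_d)$, and $G/|G|$ is independent of $|G|$. Since $\E|G|^2=d$, Jensen's inequality gives
\[
\E e^{\frac d4o^T\Lambda'o}\le\E e^{\frac14G^T\Lambda'G}=\det(I-\Lambda'/2)^{-1/2}\le e^{\frac12\tr\Lambda'}\le e^{k/2},
\]
where we used $0\preceq\Lambda'\preceq I$. Hence $o^T\Lambda'o>(2k+8\log d)/d$ with probability at most $d^{-2}$. A union bound over the $d$ columns completes the proof.
\end{proof}

Case (i) includes constant-coefficient equations on a periodic grid of $d$ sites, forced independently at each site and observed through $k$ real Fourier modes. For this the sine and cosine of each observed frequency must be measured with independent errors of equal variance, and the modes that are not strictly stable must be among those observed.

\begin{remark}\label{rmk:nongauss}
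The marginals covered by these results can be far from Gaussian. Let $r=1$, and suppose that a source $U_i$ with a fixed non-Gaussian law has $p_i\ge\delta$. Then $L_\#\pi_n^\mu$ is at total variation distance at least $c_\delta>0$ from every Gaussian, where $c_\delta$ depends only on $\delta$ and that law. Otherwise, standardizing and passing to a weak limit would produce a Gaussian variable $aU_i+W$ with $a\ne0$ and $W$ independent of $U_i$. This contradicts Cram\'er's decomposition theorem. Every Gaussian filter therefore has expected total variation error at least $c_\delta-\ETV_n(L)$.

Such marginals occur in Corollary~\ref{cor:highdim}. Suppose that $\Sigma\succeq\beta'\widehat C_\infty$, and take $L=b^T\widehat C_\infty^{-1}$ for a column $b$ that multiplies a non-Gaussian source. For the newest source in that column, $p_i$ converges to $|b|_{\widehat C_\infty}^2-|Hb|_{S_\infty}^2\ge\beta'-q_*$.
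\end{remark}

\subsection{The Whole State}\label{ssec:full}

\begin{theorem}\label{thm:full}
Assume {\rm(A1)} and {\rm(A2g)}. Let $\mu=\nu$ be admissible, and let $\beta$ be a contraction rate. Then
\[
\sup_{n\ge1}\EKL_n(I)\le\frac{4s^2}{\theta^2}\,\frac k\beta .
\]
If the $\zeta_n'$ are Gaussian, then $k$ may be replaced by $\sup_n\tr(K_nH)$.
\end{theorem}

\begin{proof}
Suppose that $U_i$ enters at time $j\ge0$, and put $z=\Cov(e_j^\dag,U_i)$. Then $zz^T\preceq C_j$ and $\Cov(e_n^\dag,U_i)=\Phi_{n,j}z$. By~\eqref{eq:beta}, it follows that $p_i\le(1-\beta)^{n-j}$.

We also have $q_i=\sum_{t=1}^nq_{i,t}$, where $q_{i,t}=|\Cov(\iota_t,U_i)|_{S_t}^2$. These numbers vanish for $t<j$, and $\sum_iq_{i,t}=k$ for each $t$. Hence
\[
\Omega_n(I)\le\sum_{t=1}^n(1-\beta)^{n-t}\sum_{i\in\cN}q_{i,t}\le\frac k\beta .
\]
The coordinates of $\zeta_t'$ contribute $\tr(S_t^{-1}\Gamma)=k-\tr(K_tH)$ to $\sum_iq_{i,t}$, and can be omitted when they are Gaussian. Now apply Theorem~\ref{thm:marginal}.
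\end{proof}

We now allow arbitrary dependence between the coordinates of the noise.

\begin{theorem}\label{thm:dependent}
Suppose that $\cI(\xi_1^\dag)\preceq J\Sigma^{-1}$ and $\cI(\eta_1^\dag)\preceq J\Gamma^{-1}$. Let $\mu=\nu\in\mathcal P_2(\R^d)$ either be a Dirac mass or satisfy $\cI(X_0^\dag)\preceq JC_0^{-1}$. Let $\beta$ be a contraction rate. Then
\[
\sup_{n\ge1}\EKL_n(I)\le(J-1)\,\frac k\beta\,\Bigl(\frac32+\log\Bigl(1+\frac{\beta d}k\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
For random vectors $x\in\R^\ell$ and $y$, let $\sD(x|y)$ and $\sF(x|y)$ be the expected relative entropy and the expected relative Fisher information of $\law(x\mid y)$ with respect to $N(0,I)$. Write $\sD(x)$ when there is no conditioning. Let $x_t=\sqrt{1-t}\,x+\sqrt t\,G$, with $G$ an independent standard Gaussian. The logarithmic Sobolev inequality, de Bruijn's identity, and the decay of Fisher information along the Ornstein--Uhlenbeck flow~\cite[Chapter~5]{BGL} give
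\begin{equation}\label{eq:OU}
\sD(x|y)\le\tfrac12\sF(x|y),\qquad \sD(x_t|y)\le(1-t)\sD(x|y),\qquad \sD(x|y)-\sD(x_t|y)\le\tfrac t2\sF(x|y).
\end{equation}

\emph{Step 1: Fisher information.} Let $U$ collect the standardized noise vectors up to time $n$, together with the standardized initial state if it is random. By independence, $\cI(U)\preceq JI$. If $Z=WU$ has nonsingular covariance, its score is $\E[(WW^T)^{-1}W\rho_U\mid Z]$. Therefore
\begin{equation}\label{eq:fisher}
\cI(Z)\preceq J\Cov(Z)^{-1}.
\end{equation}
Suppose that $Z=(x,y)$ with $\Cov(x)=I_\ell$ and $\Cov(x,y)=0$. The component $\rho_x$ of the score satisfies $\E[\rho_x\cdot x]=\ell$, so
\begin{equation}\label{eq:Fbound}
\sF(x|y)=\E|\rho_x-x|^2\le\ell(J-1).
\end{equation}

\emph{Step 2: recent observations.} Let $1\le m<n$. Put $y=(\iota_t)_{t\le n-m}$ and $z=(S_t^{-1/2}\iota_t)_{n-m<t\le n}$. By Lemma~\ref{lem:identity}, the chain rule, \eqref{eq:OU} and~\eqref{eq:Fbound},
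\[
\EKL_n(I)=\MI(e_n^\dag;y)+\MI(e_n^\dag;z\mid y),\qquad
\MI(e_n^\dag;z\mid y)\le\sD(z\,|\,e_n^\dag,y)\le\tfrac12mk(J-1).
\]
For $m\ge n$, the same argument with $y$ absent gives $\EKL_n(I)\le\frac12mk(J-1)$.

\emph{Step 3: old observations.} Put $x=C_n^{-1/2}e_n^\dag$, $x'=C_{n-m}^{-1/2}e_{n-m}^\dag$ and $\eps=(1-\beta)^{m/2}$. By~\eqref{eq:errrec} and~\eqref{eq:beta}, $x=Tx'+w$, where $\|T\|\le\eps$ and $w$ is independent of $(x',y)$. If $\eps=0$, then $\MI(x;y)=0$, so assume $\eps>0$. Both $x$ and $x'$ are uncorrelated with $y$, so~\eqref{eq:Fbound} applies to each. Since $\MI(x;y)=\sD(x|y)-\sD(x)$ and $\sD(x_\eps)\le\sD(x)$, the last inequality in~\eqref{eq:OU} gives
\[
\MI(x;y)\le\MI(x_\eps;y)+\tfrac12\eps d(J-1).
\]
Let $x''=x'+\eps^{-1/2}G'$ with a further standard Gaussian $G'$. The Gaussian part of $\sqrt{1-\eps}\,Tx''$ has covariance at most $\eps I$. Thus, jointly in law with $y$, the vector $x_\eps$ is a linear function of $x''$ plus independent noise. Moreover, $x''$ is a multiple of $x'_t$ with $1-t=\eps/(1+\eps)$. By data processing and~\eqref{eq:OU},
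\[
\MI(x_\eps;y)\le\sD(x_t'|y)\le\eps\,\sD(x'|y)\le\tfrac12\eps d(J-1).
\]

\emph{Step 4: choice of $m$.} For every $m\ge1$ we have shown that
\[
\EKL_n(I)\le(J-1)\bigl(\tfrac12mk+de^{-\beta m/2}\bigr).
\]
Take $m=\lceil\frac2\beta\log(1+\beta d/k)\rceil$. Then $de^{-\beta m/2}\le k/\beta$ and $\frac12mk\le\frac k\beta\log(1+\beta d/k)+\frac k2$.
\end{proof}

\subsection{Sharpness}\label{ssec:sharp}

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ with the following properties. All the models below are detectable and have Gaussian observation noise and a common standard Gaussian initial law.
\begin{itemize}
\item[(i)] For each $d$ there is a model as in Corollary~\ref{cor:highdim}(i) with $k=1$, satisfying {\rm(A2g)} with $\theta=s=\frac12$, and a scalar marginal with $\EKL_n(L)\ge c/d$ for all $n\ge1$.
\item[(ii)] For each $k\ge1$ and $\beta\in(0,\frac12]$ there is a model with contraction rate $\beta$, satisfying {\rm(A1)} and {\rm(A2g)} with $\theta=s=\frac12$, for which $\EKL_n(I)\ge ck/\beta$ for all large $n$.
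\item[(iii)] For each $k\ge1$ and $\beta\in(0,\frac12]$ there are models of arbitrarily large dimension $d$, satisfying the hypotheses of Theorem~\ref{thm:dependent} with $J=2$, for which $\EKL_n(I)\ge c\,\frac k\beta\log(1+\beta d/k)$ for all large $n$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $A=0$, $B=I$, $H=d^{-1/2}(1,\dots,1)$ and $\Gamma=1$. Let each signal source have the law of $(E-1+G)/\sqrt2$, with $E$ standard exponential. The Stein kernel of $(E-1)/\sqrt2$ is $E/2$, which has variance $\frac14$. Let $L$ select the first coordinate. Then $a=Le_n^\dag=\zeta_{n,1}-Y_n^\dag/(2\sqrt d)$ and
\[
\E[a^2Y_n^\dag]=\frac{\E\zeta_{n,1}^3}{\sqrt d}\sum_{i=1}^d\Bigl(\delta_{1i}-\frac1{2d}\Bigr)^2\ge\frac{\E\zeta_{n,1}^3}{4\sqrt d}>0 .
\]
Under the product of the marginals this expectation vanishes. The moments of $a$ and $Y_n^\dag$ are bounded uniformly in $d$, so~\eqref{eq:testfn} gives the claim.

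For (ii) and (iii) it suffices to treat $k=1$ and take $k$ independent copies. Let the state consist of $m$ blocks $X^0,\dots,X^{m-1}\in\R^N$. Omitting daggers, let
\[
X_n^0=\sqrt{1+\sigma_n/2}\;G_n^0,\qquad
X_n^j=\sqrt{1-\beta}\,X_{n-1}^{j-1}+\sqrt\beta\,G_n^j\quad(j\ge1),\qquad
Y_n=X_{n,1}^0+\eta_n .
\]
The $\sigma_n$ are fair signs, the $G_n^j$ and $\eta_n$ are standard Gaussian, and all are independent. The matrix $A$ is nilpotent. Since $\widehat C_n\preceq\Cov(X_n)=I$ and $\Sigma\succeq\beta I$, Lemma~\ref{lem:beta} shows that $\beta$ is a contraction rate. The vector $X_n^0$ has an independent $N(0,\frac12I)$ summand, so we may take $J=2$.

Let $n\ge m$ and $\alpha_j=(1-\beta)^j$. Then $X_n^j$ is the sum of $\sqrt{\alpha_j}\,X_{n-j}^0$ and an independent $N(0,(1-\alpha_j)I)$ vector. The pairs $(X_n^j,Y_{n-j})$ are independent of each other and of the remaining observations. Block $j$ of the error, denoted by $e^j$, is obtained from $X_n^j$ by subtracting $\frac12\sqrt{\alpha_j}\,Y_{n-j}$ from the first coordinate. Hence
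\begin{equation}\label{eq:blocks}
\EKL_n(I)=\sum_{j=0}^{m-1}\MI(e^j;Y_{n-j}).
\end{equation}

(ii) Take $N=1$ and $m=\lceil1/\beta\rceil$, so that $\alpha_j\ge\frac14$ for all $j<m$. The source $X_n^0$ has the law of $V+G/\sqrt2$, where $V$ is either zero or standard Gaussian, with equal probability. The function $\mathbf 1_{\{x\ne0\}}$ is a Stein kernel of $V$, with variance $\frac14$. This source has fourth cumulant $\frac34$. In the pair $(e^j,Y_{n-j})$ it has $q=\frac12$ and $p\ge\alpha_j/4$. By Proposition~\ref{prop:lower}, each term of~\eqref{eq:blocks} is at least an absolute constant.

(iii) Take any $m\ge1/\beta$ and $N=1+\lceil(1-\beta)^{-2m}\rceil$. Fix $j<m$, write $\sigma=\sigma_{n-j}$, and set
\[
a=\frac1{\alpha_j(N-1)}\sum_{i=2}^N\bigl((e^j_i)^2-1\bigr).
\]
Given $\sigma$, the variables $e_2^j,\dots,e_N^j$ are i.i.d.\ $N(0,1+\alpha_j\sigma/2)$, and they are independent of $Y_{n-j}\sim N(0,2+\sigma/2)$. Thus $\E[a\mid\sigma]=\sigma/2$. Since $\alpha_j^2(N-1)\ge1$, we also have $\E[a^2\mid\sigma]\le5$. Consequently $\E[aY_{n-j}^2]=\frac14$ while $\E a=0$. By~\eqref{eq:testfn}, each term of~\eqref{eq:blocks} is at least an absolute constant, so $\EKL_n(I)\ge cm$. Finally, $d=mN$ and $N\le2+16^{\beta m}$. Therefore $\log(1+\beta d)$ is at most an absolute multiple of $\beta m$.
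\end{proof}

\section{Conclusions}

In a linear model, the correctly initialized MFEnKF carries the exact law of the Kalman error. Its only mistake is to treat that error as independent of the observations, when it is merely uncorrelated with them. For independent sources satisfying (A2g) or (A2s), this mistake is controlled by the overlap~\eqref{eq:overlap}. The overlap can be small while the filtering distribution is far from Gaussian, in particular when a few observations face many sources. For the whole state, the covariance-weighted contraction of~\cite{HPS} determines the order of the worst-case error.

Our results concern linear models and the mean-field limit. They assume that the ensemble samples the true noise law, and they bound errors in expectation over the observations. For nonlinear dynamics the law of $X_n-m_n$ depends on the data, and Lemma~\ref{lem:identity} fails. Whether a version of the overlap controls the error in that case is left open.

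\appendix

\section{Change of the initial laws}\label{app:initial}

\begin{proof}[Proof of Proposition~\ref{prop:initial}]
The constants in this proof do not depend on $n$. Let $\beta\in(0,1)$ be a contraction rate both for $C_0=\Cov(\mu)$ and for $C_0=0$. Unless stated otherwise, the gains are those of $\mu$. By Lemma~\ref{lem:beta} and~\eqref{eq:beta},
\[
\|\Phi_{n,0}\|\le\|\Phi_{n,1}\|\,\|\Phi_1\|\le c\,\eps_n,\qquad\eps_n=(1-\beta)^{n/2}.
\]

\emph{Step 1: three nearby errors.} Let $X_n^\circ$ and $Y^\circ=Y^\circ_{1:n}$ be the signal and the observations produced by the true noise from the initial state $0$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the linear functions of $Y^\circ$. Then $e^\circ=X_n^\circ-\Pi X_n^\circ$ is the Kalman error for the initial laws $(\delta_0,\delta_0)$. By~\eqref{eq:errrec},
\[
e_n^\dag=\Phi_{n,0}(X_0^\dag-m_0)+w,
\]
where $w$ equals $X_n^\circ$ minus a linear function of $Y^\circ$. In particular, $w-e^\circ=\Pi w$. With $X_0\sim\mu$ independent of the true noise, the vector $\tilde e=\Phi_{n,0}(X_0-m_0)+w$ has the law of $e_n$.

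Lemma~\ref{lem:identity}, applied with true initial law $\mu$, gives for $1\le j\le n$
\[
\Phi_{n,0}C_0(HA^j)^T+\Cov(w,Y_j^\circ)=0 .
\]
The first term equals $\Cov(z,Y_j^\circ)$ for $z=\Phi_{n,0}C_0A^T\Sigma^{-1}\xi_1^\dag$. Hence $\Pi w=-\Pi z$, which has $L^2$ norm at most $c\eps_n$. It follows that $e_n^\dag$, $\tilde e$ and $e^\circ$ lie within $c\eps_n$ of one another in $L^2$.

Let $\mathcal F=\sigma(X_0^\dag,Y_{1:n}^\dag)=\sigma(X_0^\dag,Y^\circ)$. The vectors $X_n^\dag-e^\circ$ and $X_n^\dag-e_n^\dag$ are $\mathcal F$-measurable, and $\law(e^\circ\mid\mathcal F)=\law(e^\circ\mid Y^\circ)$. Finally, each of $L\tilde e$ and $Le^\circ$ has an independent summand $L(I-K_nH)\xi_n^\dag-LK_n\eta_n^\dag$, formed with its own gain. By~\eqref{eq:beta} and Lemma~\ref{lem:beta}, the covariance of this summand is bounded below uniformly in $n$.

\emph{Step 2: relative entropy.} Under (A2g), each of $L\tilde e$ and $Le^\circ$ therefore has an independent $N(0,\sigma^2I)$ summand, for a fixed $\sigma>0$. Let $x$ be such a vector, with density $f$. Then $D^2(-\log f)\preceq\sigma^{-2}I$ and $\tr\cI(x)\le r/\sigma^2$. For any square-integrable $x'$ on the same probability space, Taylor's formula gives
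\[
-\E\log f(x')\le h(x)+\frac{\sqrt r}\sigma\|x'-x\|_{L^2}+\frac1{2\sigma^2}\|x'-x\|_{L^2}^2 .
\]
Let $\tilde f$ and $f^\circ$ be the densities of $L\tilde e$ and $Le^\circ$. We use this bound twice, and in between the fact that entropy is at most cross-entropy:
\[
-\E\log\tilde f(Le_n^\dag)\le h(L\tilde e)+c\eps_n\le-\E\log f^\circ(L\tilde e)+c\eps_n\le h(Le^\circ)+c\eps_n .
\]
Conditioning reduces entropy, so $h(LX_n^\dag\mid Y_{1:n}^\dag)\ge h(LX_n^\dag\mid\mathcal F)=h(Le^\circ\mid Y^\circ)$. The last quantity is finite by Theorem~\ref{thm:marginal}. Therefore
\[
\EKL_n(L;\mu,\nu)=-\E\log\tilde f(Le_n^\dag)-h(LX_n^\dag\mid Y_{1:n}^\dag)\le\MI(Le^\circ;Y^\circ)+c\eps_n .
\]
By Lemma~\ref{lem:identity}, this is the first claim.

\emph{Step 3: total variation.} Under (A2s), inequality~\eqref{eq:fisher} with $J=M^2$ applies to the summands of Step~1. Convolution does not increase Fisher information, so $L\tilde e$ and $Le^\circ$ have Fisher information bounded uniformly in $n$. Let $f_1$ and $f_2$ be two densities obeying such a bound, and let $\gamma_t$ be the density of $N(0,t^2I)$. Then
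\[
\|f_j-f_j*\gamma_t\|_{L^1}\le ct,\qquad\|(f_1-f_2)*\gamma_t\|_{L^1}\le W_1(f_1,f_2)/t,
\]
where $W_1$ is the $1$-Wasserstein distance. Optimizing over $t$ gives $\dtv(f_1,f_2)\le c\,W_1(f_1,f_2)^{1/2}$.

Let $\pi^\circ$ be the translate of $\law(Le^\circ)$ by $L(X_n^\dag-e^\circ)$. The measure $L_\#\pi_n^\mu$ is the translate of $\law(L\tilde e)$ by $L(X_n^\dag-e_n^\dag)$. Step~1 thus gives $\E W_1(\pi^\circ,L_\#\pi_n^\mu)\le c\eps_n$. By the convexity of $\dtv$ and the triangle inequality,
\begin{align*}
\ETV_n(L;\mu,\nu)&\le\E\,\dtv\bigl(\law(LX_n^\dag\mid\mathcal F),\pi^\circ\bigr)+\E\,\dtv(\pi^\circ,L_\#\pi_n^\mu)\\
&\le\ETV_n(L;\delta_0,\delta_0)+c\,\eps_n^{1/2}.
\end{align*}
Both claims follow with $\lambda=(1-\beta)^{1/4}$.
\end{proof}

\end{document}
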